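\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Coordinated Weighted Sampling:\\ Tight Bounds for Two Priority Samples under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bottom-$k$ samples of different weight assignments are coordinated by hashing each key to a shared seed. Cohen, Kaplan and Sen derived unbiased estimators of the $L_1$ difference from such samples, assuming a fully random hash function. For set similarity and for subset sums, pairwise independence is now known to suffice.

We show that the $L_1$ estimators need much more. We consider two assignments, priority ranks, and worst-case $t$-independent seeds. For $2\le t\le ck$, where $c$ is a small constant, the estimators can be too large by a factor $\Omega(\sqrt{k/t})$ with probability $0.9$. For $t\ge 8$ we prove a matching bound on their expectation. Hence independence $\Theta(k)$ is necessary and sufficient to keep the expectation below a constant multiple of the true value.

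When no key is heavy, we obtain two more tight bounds in terms of the relative difference $\delta$ of the assignments. For $8\le t\le ck$, the largest ratio between the expected number of unshared sample keys and $\delta k$ is $\Theta(\sqrt{k/t})$. For fixed even $t$ and small $\delta$, the estimators need $\Theta(\delta^{-1-1/(t+1)})$ samples for constant relative error, whereas $O(1/\delta)$ samples suffice with a fixed threshold.
\end{abstract}

\section{Introduction}

Monitoring systems often record a weight for each key, such as the number of bytes sent to each address, once per time period. Each period is summarized separately by a small weighted sample, and changes must later be detected from the samples alone.

Cohen, Kaplan and Sen~\cite{CKS} developed a framework for such \emph{dispersed} data. A hash function gives each key a seed. Each weight assignment keeps the $k$ keys with the smallest ratio of seed to weight. Because the seeds are shared, similar assignments have nearly identical samples. The framework includes two nonnegative unbiased estimators of the $L_1$ difference, called the s-set and the l-set estimator.

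The analysis in~\cite{CKS} takes the seeds to be independent, and the authors argue that simple hash functions behave just as well in practice. Later work proved this in important cases. Thorup~\cite{Tho} showed that pairwise independent seeds suffice for subset sums, and that with $0/1$ weights they suffice to estimate a Jaccard distance $\delta$ from $O(1/\delta)$ samples. It is natural to expect the same when a key has different positive weights in the two assignments.

We show that this expectation is wrong. When many weights change slightly, the two samples can differ only in keys that are very close to the sampling threshold. The threshold is itself a function of the seeds. Limited independence keeps it near its mean, but does not stop it from falling in a place where the seeds are unusually dense or unusually sparse.

\subsection*{Contributions}

All results are for two assignments and priority (IPPS) ranks. Let $D$ be the $L_1$ difference, let $W$ be the sum of the key-wise maxima, and let $\delta=D/W$. We call the data \emph{light} if no weight exceeds $W/(2k)$. All our lower bounds use light data. Below, $c$ is a small absolute constant.

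\begin{description}
\item[$\bullet$ Bias:] For $2\le t\le ck$ there are data and $t$-independent seeds for which both estimators return $\Omega(\sqrt{k/t})\,D$ with probability $0.9$ (Theorem~\ref{over}). For $t\ge8$ their expectation is $O(1+\sqrt{k/t})\,D$, whether or not the data are light (Theorem~\ref{upper}).

\item[$\bullet$ Sharing:] For light data and $t\ge 8$, the expected number of keys that lie in only one sample is $O(1+\sqrt{k/t})\,\delta k$. The factor $\sqrt{k/t}$ is attained for $t\le ck$ (the same two theorems). This statement concerns the samples and involves no estimator.

\item[$\bullet$ Sample size:] The examples above have $\delta k<1$, but the estimators also fail when $\delta k$ is polynomially large. Fix $t\ge2$ and let $t'=2\lfloor t/2\rfloor$. For light data and small $\delta$, the sample size they need for constant relative error is $\Theta(\delta^{-1-1/(t'+1)})$. For pairwise independence this is $\Theta(\delta^{-4/3})$. At a small constant fraction of this size, both can return exactly zero with probability $0.9$ (Theorems~\ref{zero} and~\ref{size}).

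\item[$\bullet$ The role of an exact size:] If the common sample size is chosen at random among about $\sqrt k$ consecutive values, then for $8$-independent seeds the factor $\sqrt{k/t}$ disappears from the first two upper bounds (Corollary~\ref{jitter}).
\end{description}

As is usual for lower bounds on independence, our seed distributions are tailored to the data and to $k$. They limit what can be deduced from $t$-independence, and do not show that a particular hash function fails.

\head{Organization.} Section~\ref{related} discusses related work and Section~\ref{prelim} defines the estimators. Section~\ref{template} gives a template for $t$-independent seeds that control the threshold. Section~\ref{lower} applies it to obtain the lower bounds, and Section~\ref{uppersec} proves the upper bounds.

\section{Related work}\label{related}

\noindent{\bf Coordinated samples.} Coordination through shared seeds originates in survey sampling~\cite{BEJ}. The estimators of~\cite{CKS} extend the priority sampling estimator~\cite{DLT} to several assignments. Other estimators for coordinated samples were developed later~\cite{CK,Coh}. Our sharing bound applies to the samples that these use, but our lower bounds on estimation concern only the two estimators of~\cite{CKS}.

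\head{Sampling with limited independence.} The closest earlier work is Thorup's~\cite{Tho}, which improved an $8$-independence result of Feigenblat, Porat and Shiftan~\cite{FPS}. Thorup also discusses the ratio of the sum of minima to the sum of maxima. An error of order $W/\sqrt k$ in these two sums, however, resolves their difference only when $k$ is of order $\delta^{-2}$. Our upper bounds use an idea from each paper. From~\cite{Tho} we take the reduction to fixed thresholds by a union bound. From~\cite{FPS} we take the idea of conditioning on a few seeds and using the remaining independence to locate the threshold.

P\u{a}tra\c{s}cu and Thorup~\cite{PT} proved lower bounds on the independence needed for min-wise hashing. Recently, independence $\Theta(k+\log(1/\epsilon))$ was shown to be necessary and sufficient for $k$-min-wise hashing with multiplicative error $\epsilon$~\cite{Wang,CHLW}. That property constrains the probability that $k$ specified keys form the whole sample. Our $\Omega(k)$ bound already applies to the expectation of a sum of per-key estimates. Simple hashing can also be justified by entropy in the data~\cite{MV}, which we do not assume.

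\head{Sums of $t$-independent bits.} Benjamini, Gurel-Gurevich and Peled~\cite{BGP} studied these sums through the moment problem and obtained an $O(1/\sqrt t)$ error bound for majority; see also~\cite{DILV}. Lemma~\ref{atom} is a local bound of the same kind, with unequal probabilities and decay away from the mean. Boppana, H{\aa}stad, Lee and Viola~\cite{BHLV} showed that the sum of $n$ unbiased $t$-independent bits can be confined to a residue class with modulus of order $\sqrt{n/t}$. Lemma~\ref{quad} extends this to biased bits and to arbitrary sets with such gaps. Its proof follows the route of Mhaskar, Narcowich and Ward~\cite{MNW} from a Bernstein inequality to a positive quadrature rule. The inequality we need is a binomial analogue of Freud's inequality for the Gaussian weight~\cite{Fre}.

\section{Preliminaries}\label{prelim}

The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

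\head{Seeds and sketches.} Each key $i\in I$ has a seed $u(i)\in(0,1)$. The seeds are \emph{$t$-independent} if any $t$ or fewer of them are independent and uniform. We always have $t\ge2$, so ties have probability zero.

There are two assignments $w^{(1)},w^{(2)}\ge0$, each with more than $k$ positive entries. We write $\wmax$ and $\wmin$ for their key-wise maximum and minimum, and assume $\wmax(i)>0$ for all $i$. Put
\[
\Delta(i)=\wmax(i)-\wmin(i),\qquad D=\sum_i\Delta(i),\qquad W=\sum_i\wmax(i),\qquad \delta=D/W .
\]
The rank of $i$ in assignment $b$ is $r^{(b)}(i)=u(i)/w^{(b)}(i)$. A key of weight $w$ has rank below $x$ with probability $F_w(x)=\min\{1,wx\}$. The sample $S^{(b)}$ consists of the $k$ keys of smallest rank, and $r^{(b)}_j$ is the $j$th smallest rank.

Let $T_i^{(b)}$ be the $k$th smallest rank among the keys other than $i$. Then $i\in S^{(b)}$ if and only if $u(i)<w^{(b)}(i)T_i^{(b)}$. Moreover, $T_i^{(b)}=r^{(b)}_{k+1}$ if $i\in S^{(b)}$, and $T_i^{(b)}=r_k^{(b)}$ otherwise.

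\head{Adjusted weights.} Let $T_i=\min_b T_i^{(b)}$ and
\[
p_{\max}=F_{\wmax(i)}(T_i),\qquad p_s=F_{\wmin(i)}(T_i),\qquad p_l=\min_b F_{w^{(b)}(i)}(T_i^{(b)}).
\]
The s-set and l-set estimators of $\Delta(i)$ from~\cite{CKS} are
\begin{equation}\label{est}
a_e(i)=\frac{\wmax(i)}{p_{\max}}\one\{u(i)<p_{\max}\}-\frac{\wmin(i)}{p_e}\one\{u(i)<p_e\},\qquad e\in\{s,l\}.
\end{equation}
The second term is zero when $\wmin(i)=0$. The estimate of $D$ is $a_e(I)=\sum_i a_e(i)$.

\begin{lemma}\label{basic}
Fix any positive values of $T_i^{(1)}$ and $T_i^{(2)}$, and regard $a_s(i)$ and $a_l(i)$ as functions of $u(i)$. Both are nonnegative and have integral $\Delta(i)$. Also,
\[
a_l(i)\le a_s(i)+\frac{\Delta(i)}{p_{\max}}\one\{u(i)<p_{\max}\}.
\]
\end{lemma}
\begin{proof}
The integrals are immediate. We have $p_s\le p_l\le p_{\max}$, and $w/F_w(x)=\max\{w,1/x\}$ is nondecreasing in $w$. This gives nonnegativity. If $u(i)\ge p_s$ then $a_l(i)\le a_s(i)$. Otherwise $a_l(i)=\wmax(i)/p_{\max}-\wmin(i)/p_l\le\Delta(i)/p_{\max}$.
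\end{proof}

With fully independent seeds the thresholds of $i$ are independent of $u(i)$, so both estimators are unbiased.

For Poisson sketches with the common threshold $\tau=k/W$, both thresholds in~\eqref{est} are replaced by $\tau$. Then $a_e(i)$ is nonnegative and takes values in an interval of length $1/\tau$, so its variance is at most $\Delta(i)/\tau$. Pairwise independence therefore gives an unbiased estimate of $D$ with variance at most $D^2/(\delta k)$. An expected sample size of $O(1/\delta)$ thus suffices for constant relative error.

\head{Standard facts.}
\begin{description}
\item[(F1)] Let $q$ be even, and let $Y$ be a sum of $q$-wise independent variables in $[0,1]$, with variance $\sigma^2$. Then $\sigma^2\le\E Y$ and $\|Y-\E Y\|_q\le C(\sigma\sqrt q+q)$. This is the moment form of Bernstein's inequality. It applies because the $q$th moment is the same as under full independence.
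\item[(F2)] A sum of independent $0/1$ variables with variance $\sigma^2$ takes each value with probability at most $C/(1+\sigma)$.
\item[(F3)] For $g\ge2$ there is a uniform sample space of size at most $2(2g)^{\lfloor t/2\rfloor}$ that carries $g$ unbiased $t$-wise independent bits~\cite{ABI}. After adding a fixed vector modulo $2$, we may assume that the all-ones vector is an outcome.
\end{description}

\section{Template construction}\label{template}

We first draw the seeds that fall in a zone around the expected threshold. After inspecting them, we decide how many of the other keys go below the zone. This number determines which seed in the zone is the $k$th smallest overall. The next two lemmas show how much freedom $t$-independence leaves in choosing it.

\subsection{Matching the moments of a binomial}

Let $\nu$ be the probability function of $\mathrm{Bin}(m,p)$, extended by zero to $\mathbb Z$, and let $\sigma^2=mp(1-p)$. Write $\nabla f(x)=f(x)-f(x-1)$. In this subsection $\mathrm i=\sqrt{-1}$.

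\begin{lemma}\label{bern}
Let $t\ge1$ and suppose that $\alpha=\sqrt t/\sigma\le1/20$. If $P$ is a polynomial of degree at most $t$ and $f=P\nu$, then $\|\nabla f\|_1\le C_0\alpha\|f\|_1$, where $C_0$ is absolute.
\end{lemma}
\begin{proof}
Normalize so that $\|f\|_1=1$, and let $\hat f(\theta)=\sum_xf(x)e^{\mathrm i\theta x}$ for $|\theta|\le\pi$. We first show that $\hat f$ is negligible for $|\theta|\ge20\alpha$.

Expanding $P$ in falling factorials gives $\sum_xf(x)z^x=R(z)(1-p+pz)^{m-t}$, where $R$ is a polynomial of degree at most $t$. Put
\[
\phi(\theta)=e^{-\mathrm ip\theta}(1-p+pe^{\mathrm i\theta}),\qquad
G(\theta)=e^{-\mathrm i(m-t)p\theta}\hat f(\theta)=R(e^{\mathrm i\theta})\phi(\theta)^{m-t}.
\]
We have $|\phi|^2=1-4p(1-p)\sin^2(\theta/2)$ and $|\phi'|\le p(1-p)|\theta|$. The hypothesis implies $m-t-1\ge m/2$. With $y=|\theta|/\alpha$, it follows that
\[
|\phi(\theta)|^{m-t}\ge e^{-t}\quad(y\le1),\qquad |\phi(\theta)|^{m-t-1}\le e^{-ty^2/10}\quad(|\theta|\le\pi).
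\]
Since $|\hat f|\le1$, we get $|R(e^{\mathrm i\theta})|\le e^t$ for $y\le1$.

Interpolate $R$ at the nodes $z_j=e^{\mathrm ij\alpha/t}$, $0\le j\le t$, which satisfy $|z_j-z_h|\ge|j-h|\alpha/(2t)$. If $y\ge1$ and $|z-e^{\mathrm i\theta}|\le\alpha$, then $z$ is within $3y\alpha$ of every node. Lagrange's formula gives
\[
|R(z)|\le e^t\sum_{j=0}^t\frac{(6ty)^t}{j!\,(t-j)!}\le(12e^2y)^t\le(90y)^t .
\]
By Cauchy's estimate, $|R'(e^{\mathrm i\theta})|\le(90y)^t/\alpha$. For $y\ge20$ we have $90ye^{-y^2/10}\le e^{-y}$, and hence
\begin{equation}\label{high}
|G(\theta)|+\alpha|G'(\theta)|\le(2+ty)e^{-ty}\le Ce^{-y/2}\qquad(y\ge20).
\end{equation}

Next, consider a sequence $h$ with a smooth Fourier transform and a real number $x_0$. Let $\psi(\theta)=e^{-\mathrm ix_0\theta}\hat h(\theta)$. Cauchy--Schwarz with the weights $1+\alpha^2(x-x_0)^2$, followed by Parseval's identity, gives
\[
\|h\|_1^2\le\frac C\alpha\int_{-\pi}^{\pi}\big(|\psi|^2+\alpha^2|\psi'|^2\big)\,d\theta .
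\]
In particular,
\begin{equation}\label{crit}
|\psi|+\alpha|\psi'|\le C\alpha e^{-y/4}\ \text{ on }[-\pi,\pi]\quad\Longrightarrow\quad\|h\|_1=O(\alpha).
\end{equation}

Fix a smooth function $\chi$ that equals $1$ on $[-20,20]$ and vanishes outside $[-40,40]$. As $40\alpha<\pi$, the function $\chi(\theta/\alpha)$ is smooth on the circle. Write $\nabla f=h_1*f+h_2$, where
\[
\hat h_1=(1-e^{\mathrm i\theta})\chi(\theta/\alpha),\qquad \hat h_2=(1-e^{\mathrm i\theta})(1-\chi(\theta/\alpha))\hat f .
\]
The sequence $h_1$ satisfies the hypothesis of~\eqref{crit} with $x_0=0$. By~\eqref{high}, $h_2$ satisfies it with $x_0=(m-t)p$. Thus $\|\nabla f\|_1\le\|h_1\|_1+\|h_2\|_1=O(\alpha)$.
\end{proof}

Let $c_0=\min\{1/20,1/(2C_0)\}$.

\begin{lemma}\label{quad}
Let $M$ be an integer with $1\le M\le c_0\sigma/\sqrt t$. Partition $\mathbb Z$ into blocks of $M$ consecutive integers, and choose any point $x_B$ in each block $B$. There is a distribution on the chosen points that has the same first $t$ moments as $\nu$ and gives $x_B$ probability at most $2M\nu(x_B)$. Moreover, $\sum_B2M\max_{x\in B}\nu(x)\le3$.
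\end{lemma}
\begin{proof}
For $f=P\nu$ with $\deg P\le t$, Lemma~\ref{bern} gives
\begin{equation}\label{riem}
\sum_B\sum_{x\in B}|f(x)-f(x_B)|\le M\|\nabla f\|_1\le\|f\|_1/2 .
\end{equation}
Therefore
\[
\Big|\sum_xf(x)-M\sum_Bf(x_B)\Big|\le\|f\|_1/2\le M\sum_B|f(x_B)| .
\]
So the difference on the left is a linear functional of the vector $(Mf(x_B))_B$, and it has norm at most $1$ with respect to the $\ell_1$ norm. By the Hahn--Banach theorem it equals $\sum_B\xi_BMf(x_B)$ for some $\xi_B\in[-1,1]$ that do not depend on $P$.

The numbers $q_B=(1+\xi_B)M\nu(x_B)$ lie in $[0,2M\nu(x_B)]$ and satisfy $\sum_Bq_BP(x_B)=\sum_x\nu(x)P(x)$. Taking $P=1$ shows that they sum to $1$. For the last claim, apply~\eqref{riem} to $f=\nu$, with each $x_B$ maximizing $\nu$ in its block.
\end{proof}

\subsection{The template}

Let there be $n\ge4k$ keys and let $t\ge2$. Put
\[
Z=\Big[\frac k{2n},\frac{2k}n\Big),\qquad M=\Big\lfloor\frac{c_0}2\sqrt{k/t}\Big\rfloor ,
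\]
and assume $M\ge1$. Partition $\mathbb Z$ into blocks of length $M$. A block is \emph{central} if it is contained in $[0.3k,0.7k]$. An integer $s$ is \emph{typical} if $1.4k\le s\le1.6k$.

\head{Template seed distribution:}
\begin{enumerate}
\item Put each key in a set $K$ independently with probability $|Z|=3k/(2n)$. Let $s=|K|$.
\item Given $K$, draw its seeds uniformly from $Z$ and $t$-wise independently. Let $y_1<\dots<y_s$ be these seeds. Depending on the outcome, declare some indices in $\{1,\dots,s-2\}$ \emph{good}.
\item In each block $B$ choose an index $j_B$, which is good if $B$ contains a good index. Let $\nu=\mathrm{Bin}(n-s,p)$ with $p=k/(2n-3k)$. If $s$ is typical, draw $X$ from the distribution that Lemma~\ref{quad} gives for the points $k-j_B$. Otherwise draw $X$ from $\nu$.
\item Choose $X$ keys of $I\setminus K$ uniformly at random, and give them independent uniform seeds below $Z$. Give the other keys of $I\setminus K$ independent uniform seeds above $Z$.
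\end{enumerate}

Here $p\le1/5$ is the probability that a uniform seed is below $Z$, given that it is outside $Z$. For typical $s$, the mean of $\nu$ lies in $[0.48k,0.52k]$ and its variance is at least $k/4$, so Lemma~\ref{quad} applies. Only finitely many choices of points matter, and we fix one distribution for each. An application of the template only has to specify step~2.

\begin{lemma}\label{steer}
The resulting seeds are $t$-independent. Suppose that, conditioned on any typical value of $s$, each central block has no good index with probability at most $\epsilon$. Then with probability at least $1-3\epsilon-O(1/k)$, the $k$th smallest of all $n$ seeds is $y_j$ for a good index $j$.
\end{lemma}
\begin{proof}
Condition on steps 1 and 2. Any $h\le t$ keys outside $K$ all go below $Z$ with probability $\E\binom Xh/\binom{n-s}h=p^h$, since $X$ has the first $t$ moments of $\nu$. Hence the seeds outside $K$ are conditionally $t$-wise independent and uniform outside $Z$. Together with steps 1 and 2, this proves $t$-independence.

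By Chebyshev's inequality, $s$ is typical except with probability $O(1/k)$. Fix a typical $s$. The variable $X$ has the mean and variance of $\nu$, so $k-X\in[0.4k,0.6k]$ except with probability $O(1/k)$. In that case $k-X$ lies in a central block, and the $k$th smallest seed is $y_{k-X}$.

Given steps 1 and 2, the probability that $k-X=j_B$ is at most $\pi_B=2M\max_{j\in B}\nu(k-j)$. This bound depends only on $s$. So the probability that $k-X$ lies in a central block without a good index is at most $\epsilon\sum_B\pi_B\le3\epsilon$.
\end{proof}

\section{Lower bounds}\label{lower}

\noindent{\bf The data.} Let $n\ge4k$ be even and let $0<\eta\le1$. Every key has weight $1$ in the first assignment. In the second assignment, half of the keys are \emph{raised} to weight $1+\eta$, and the others keep weight $1$. These data are light, and
\[
D=\eta n/2,\qquad \delta=\eta/(2+\eta)\in[\eta/3,\eta/2].
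\]
Since $w^{(2)}=\wmax$, we have $T_i=T_i^{(2)}$. The first term of~\eqref{est} is therefore positive exactly for $i\in S^{(2)}$.

In this section $2\le t\le ck$. By making $c$ small we may assume that $M$ and $k$ exceed any given constant.

\head{Independent seeds in the zone.} Suppose that step~2 uses fully independent seeds, and condition on a typical $s$. We use two standard properties.

First, the spacings can be written as $y_{j+1}-y_j=|Z|E_j/(E_0+\dots+E_s)$, where the $E_j$ are independent exponential variables with mean $1$. Their sum lies in $[k,2k]$ except with probability $O(1/k)$, and then
\begin{equation}\label{gaps}
\frac{E_j}{2n}\le y_{j+1}-y_j\le\frac{2E_j}n\qquad\text{for all }j .
\end{equation}
Second, the keys at positions $1,\dots,s$ form a uniformly random sequence of distinct keys, independent of the $E_j$. Suppose we reveal at most $M\le n/4$ of these keys, one at a time. Each is then raised with conditional probability at least $1/4$, and unraised with conditional probability at least $1/4$.

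\subsection{Overestimation and unshared keys}

\begin{theorem}\label{over}
There is an absolute $c>0$ with the following property. For $2\le t\le ck$ and every even $n\ge4k$, there are light data on $n$ keys with $\delta k=\Theta(\sqrt{t/k})$, and $t$-independent seeds, such that with probability at least $0.9$,
\[
S^{(1)}\ne S^{(2)}\qquad\text{and}\qquad a_s(I),\,a_l(I)\ \ge\ c\sqrt{k/t}\;D .
\]
In particular, $\E|S^{(1)}\setminus S^{(2)}|=\Omega(\sqrt{k/t})\,\delta k$.
\end{theorem}
\begin{proof}
Take $\eta k=2000/M\le1$, and use fully independent seeds in step~2. Call $j$ good if the key at position $j$ is unraised, the key at position $j+1$ is raised, and $y_{j+1}<(1+\eta)y_j$. Since $y_j\ge k/(2n)$, the last condition follows from~\eqref{gaps} and $E_j<\eta k/4$. The latter event has probability at least $\eta k/8$.

A central block contains $\lfloor M/2\rfloor\ge M/3$ disjoint pairs $(j,j+1)$. Given the earlier pairs, each pair has keys of the right kinds and $E_j<\eta k/4$ with probability at least $\eta k/128$. The block therefore has no good index with probability at most $e^{-2000/384}+O(1/k)\le0.01$. By Lemma~\ref{steer}, with probability at least $0.9$ the $k$th smallest seed has a good index.

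In that event, the keys that are $k$th and $(k+1)$st in the first assignment appear in the opposite order in the second. Hence the samples differ, and there is a key $i\in S^{(2)}\setminus S^{(1)}$. For this key the second term of~\eqref{est} is zero. The first term is at least $1/r^{(2)}_{k+1}\ge1/r^{(1)}_{k+1}\ge n/(2k)$. All other keys contribute nonnegatively, so
\[
a_e(I)\ge\frac n{2k}=\frac D{\eta k}=\frac{M}{2000}\,D .\qedhere
\]
\end{proof}

\subsection{Vanishing estimates}

We now place the threshold just below a long interval without seeds. Independent seeds provide such intervals with logarithmic length, measured in average spacings. For constant $t$ we can plant intervals of polynomial length.

\begin{theorem}\label{zero}
There is an absolute $c>0$ with the following property. Let $2\le t\le ck$ and $t'=2\lfloor t/2\rfloor$, and suppose that
\[
0<\delta k\le c\max\big\{k^{1/(t'+2)},\ \ln(k/t)\big\}.
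\]
For every even $n\ge4k$ there are light data on $n$ keys with relative difference $\delta$, and $t$-independent seeds, such that $a_s(I)=a_l(I)=0$ with probability at least $0.9$. In particular, this holds whenever $t/c\le k\le(c/\delta)^{1+1/(t'+1)}$.
\end{theorem}
\begin{proof}
Take $\eta=2\delta/(1-\delta)$ and let $\mu=\eta k\le3\delta k$. Call $j$ good if the key at position $j+1$ is unraised and $y_{j+2}-y_{j+1}>2\mu/n$. Since $y_{j+1}<2k/n$, this implies $y_{j+2}>(1+\eta)y_{j+1}$.

Suppose that the $k$th smallest seed has a good index $j$, and put $\tau=y_{j+1}$. In both assignments, the key with seed $\tau$ has rank $\tau$, keys with smaller seeds have smaller ranks, and keys with larger seeds have larger ranks. Thus $S^{(1)}=S^{(2)}$ and $r^{(1)}_{k+1}=r^{(2)}_{k+1}=\tau$. Since $(1+\eta)\tau\le1$, both terms of~\eqref{est} equal $1/\tau$ for a sampled key. Both are zero for any other key. Hence $a_s(I)=a_l(I)=0$.

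By Lemma~\ref{steer}, it remains to specify step~2 so that a central block has no good index with probability at most $0.01$.

\smallskip\noindent\emph{Case 1: $\mu\le(\ln M)/8$.} Use fully independent seeds. Given the earlier positions in the block, the key at position $j+1$ is unraised and $E_{j+1}>4\mu$ with probability at least $e^{-4\mu}/4\ge1/(4\sqrt M)$. By~\eqref{gaps}, the block has no good index with probability at most $e^{-\sqrt M/4}+O(1/k)\le0.01$.

\smallskip\noindent\emph{Case 2: $\mu>(\ln M)/8$.} For small $c$ this implies $\mu>1$ and $\delta k>c\ln(k/t)$. The hypothesis then gives $\mu\le3ck^{1/(t'+2)}$. Let $g=\lceil16\mu\rceil$, so that $g+1\le18\mu$.

Start with fully independent seeds. Call the positions divisible by $g+1$ \emph{separators}, and call the $g$ keys between two consecutive separators a \emph{group}. Condition on all keys and seeds that are not in a group, and on the set of keys in each group. The seeds of a group are then independent and uniform on the interval between its separators.

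We redraw these seeds, independently for each group. The bits of (F3) select the lower or upper half of the interval for each key, and the positions within the halves are independent and uniform. This preserves the joint distribution of any $t$ seeds. With probability at least $\beta=\frac12(2g)^{-t'/2}$, the whole group lies in the upper half.

Consider a separator $j+1$ and the following three events.
\begin{itemize}
\item The key at the separator is unraised. This has conditional probability at least $1/4$.
\item $E_{j+1}+\dots+E_{j+g+1}\ge(g+1)/2$. By Chebyshev's inequality this has probability at least $1/2$.
\item The following group lies in the upper half of its interval. This has probability at least $\beta$.
\end{itemize}
If these events and~\eqref{gaps} hold, the interval has length at least $(g+1)/(4n)>4\mu/n$, and its lower half is empty. So $j$ is good. Different separators involve disjoint sets of exponential variables and independent bits. A central block therefore has no good index with probability at most
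\[
\exp\Big(-\frac\beta8\Big\lfloor\frac M{g+1}\Big\rfloor\Big)+O(1/k).
\]
Finally, assume $108c\le1/2$. Since $2^{t'/2}\ge\sqrt t$,
\[
\frac{g+1}\beta\le(36\mu)^{t'/2+1}\le(108c)^{t'/2+1}\sqrt k\le108c\sqrt{k/t}.
\]
Thus $\beta M/(g+1)=\Omega(1/c)$, and the probability is at most $0.01$ when $c$ is small.
\end{proof}

\section{Upper bounds}\label{uppersec}

\subsection{Bias and sharing}

We bound the joint density of a key's seed and its threshold. The main step is a bound on the probability that exactly $k-1$ ranks lie below a given point.

\begin{lemma}\label{atom}
Let $N$ be a sum of $q$-wise independent $0/1$ variables, where $q\ge6$. Let $\lambda$ be its mean and $\sigma^2$ its variance, and put $v=1+\sigma$. For every integer $a$,
\[
\Pr[N=a]\le C\Big(\frac1v+\frac1{\sqrt q}\Big)\Big(1+\frac{|a-\lambda|}v\Big)^{-6}.
\]
\end{lemma}
\begin{proof}
Let $N^*$ be the sum of independent variables with the same marginals, and let $\theta=\pm1/v$. Then $\E e^{\theta(N^*-\lambda)}\le e^{\theta^2\sigma^2}\le e$. Tilting by $e^{\theta N^*}$ gives another sum of independent bits, with variance at least $\sigma^2/e$. Applying (F2) to the tilted sum yields
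\begin{equation}\label{local}
\Pr[N^*=x]\le(C/v)\,e^{-|x-\lambda|/v}.
\end{equation}

Let $m$ be the largest odd integer with $6m\le q$, so that $m\ge q/18$. Put $R=A(\sigma\sqrt m+m)$. By (F1) we can choose the constant $A\ge8$ so that $\|N-\lambda\|_{6m}=\|N^*-\lambda\|_{6m}\le R/32$. Note that $8v\le R\le Amv$. Let $d=|a-\lambda|$.

If $d\ge R/8$, then $d\ge v$, and Markov's inequality gives
\[
\Pr[N=a]\le\Big(\frac R{32d}\Big)^{6m}\le4^{-6(m-1)}\Big(\frac{Amv}d\Big)^6\le\frac C{\sqrt m}\Big(1+\frac dv\Big)^{-6}.
\]

Now let $d<R/8$. With $\mathcal T_m$ the Chebyshev polynomial of degree $m$, put
\[
P(y)=\Big(\frac{\mathcal T_m(y/R)}{my/R}\Big)^6,\qquad\omega=\frac Rm=A\Big(\frac\sigma{\sqrt m}+1\Big).
\]
Since $m$ is odd, $P$ is a nonnegative polynomial of degree less than $q$ with $P(0)=1$. Hence $\Pr[N=a]\le\E P(N-a)=\E P(N^*-a)$. The standard bounds on $\mathcal T_m$ give
\[
P(y)\le\min\{1,(\omega/|y|)^6\}\quad(|y|\le R),\qquad P(y)\le(2|y|/R)^{6m}\quad(|y|>R).
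\]
As $\|N^*-a\|_{6m}\le R/32+R/8$, the range $|y|>R$ contributes at most $2^{-6m}$. This is within the claimed bound because $d/v\le Am$.

By~\eqref{local}, the range $|y|\le R$ contributes at most $C\omega/v$, which suffices when $d\le v$. When $d>v$ we split this range at $|y|=d/2$. The inner part contributes at most $C(\omega/v)e^{-d/(2v)}$, again by~\eqref{local}. The outer part contributes at most $(2\omega/d)^6\le C(\omega/v)(v/d)^6$, since $\omega\le Av$. The lemma follows from $\omega/v\le A(1/\sqrt m+1/v)$.
\end{proof}

For an assignment $w$, let $\mathrm{tail}(w)$ be its total weight after the $k$ largest entries are removed. Put $\Lambda=1+\sqrt{k/t}$.

\begin{lemma}\label{env}
Let the seeds be $t$-independent with $t\ge8$. Fix a key $i$ and an assignment $w$ with more than $k$ positive entries. Let $T$ be the $k$th smallest $w$-rank among the keys other than $i$. There is a function $g\ge0$ such that for every measurable $\varphi\ge0$,
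\[
\E\,\varphi(u(i),T)\le\int_0^\infty\!\!\int_0^1\varphi(u,x)\,du\;g(x)\,dx ,
\]
and such that $\int g(x)\,dx\le C\Lambda$ and $\int xg(x)\,dx\le C\Lambda k/\mathrm{tail}(w)$.
\end{lemma}
\begin{proof}
Define
\[
\lambda(x)=\sum_{j\ne i}F_{w(j)}(x),\qquad V(x)=1+\sum_{j\ne i}F_{w(j)}(x)\big(1-F_{w(j)}(x)\big).
\]
Let $1/x^*$ be the $k$th largest weight in $I\setminus\{i\}$. Then $T<x^*$ and $\lambda(x^*)\ge k$.

Take a key $j\ne i$ of positive weight, and let $r(j)=u(j)/w(j)$. The pair $(u(i),r(j))$ has density $w(j)$ on $(0,1)\times(0,1/w(j))$. Conditioned on almost any value $(u,x)$ of this pair, the other seeds are $(t-2)$-independent. We have $T=r(j)$ exactly when $k-1$ of the other keys have rank below $x$. The number of these keys has mean within $1$ of $\lambda(x)$ and variance within $1/4$ of $V(x)-1$. By Lemma~\ref{atom}, the conditional probability that $T=r(j)$ is at most
\[
Q(x)=C\Big(\frac1{\sqrt{V(x)}}+\frac1{\sqrt t}\Big)\Big(1+\frac{|\lambda(x)-k|}{\sqrt{V(x)}}\Big)^{-6}.
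\]
The densities sum over $j$ to $\lambda'(x)$. So the first claim holds with $g(x)=\lambda'(x)Q(x)\one\{x<x^*\}$.

For $x<x^*$, fewer than $k$ keys $j\ne i$ have $w(j)x\ge1$. Hence $\lambda'(x)\ge\mathrm{tail}(w)$ and $x\le\lambda(x)/\mathrm{tail}(w)$. Using $\lambda$ as the variable of integration, it remains to show that $\int Q\,d\lambda\le C\Lambda$ and $\int\lambda Q\,d\lambda\le C\Lambda k$.

We have $|dV/d\lambda|\le1$. Let $V_0\in[1,k+1]$ be the value of $V$ at $\lambda=k$, and put $z=|\lambda-k|$. Where $z\le V_0/2$, we have $V=\Theta(V_0)$ and $\lambda\le2k$. This range contributes $O(1+\sqrt{V_0/t})=O(\Lambda)$ to the first integral and $O(\Lambda k)$ to the second. Where $z>V_0/2\ge1/2$, we have $V\le3z$, so $Q\le Cz^{-3}$. Since $\lambda\le k+z$, this range contributes $O(1)$ and $O(k)$, respectively.
\end{proof}

\begin{theorem}\label{upper}
Let the seeds be $t$-independent with $t\ge8$. For every key $i$ and $e\in\{s,l\}$,
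\[
\E\,a_e(i)\le C\big(1+\sqrt{k/t}\big)\Delta(i).
\]
Moreover,
\[
\E|S^{(1)}\setminus S^{(2)}|\le C\big(1+\sqrt{k/t}\big)\frac{kD}{\mathrm{tail}(\wmax)} .
\]
For light data the last fraction is at most $2\delta k$.
\end{theorem}
\begin{proof}
Suppose that $\varphi\ge0$ and $\int_0^1\varphi(u,x)\,du=\Delta(i)$ for all $x$. Since $T_i$ is one of $T_i^{(1)}$ and $T_i^{(2)}$, Lemma~\ref{env} gives
\[
\E\,\varphi(u(i),T_i)\le\sum_b\E\,\varphi(u(i),T_i^{(b)})\le C\Lambda\Delta(i).
\]
By Lemma~\ref{basic}, $a_s(i)$ is such a function of $(u(i),T_i)$, and $a_l(i)$ is at most a sum of two such functions. This proves the first bound.

Let $S^*$ be the bottom-$k$ sample of $\wmax$ with the same seeds. Let $T_i^*$ be the $k$th smallest $\wmax$-rank among the keys other than $i$. As $T_i^*\le T_i^{(b)}$, a key $i\in S^*\setminus S^{(b)}$ satisfies
\[
w^{(b)}(i)\,T_i^*\le u(i)<\wmax(i)\,T_i^* .
\]
By Lemma~\ref{env}, this has probability at most $C\Lambda k\,(\wmax(i)-w^{(b)}(i))/\mathrm{tail}(\wmax)$. The three samples have the same size, so $|S^{(1)}\setminus S^{(2)}|\le\sum_b|S^*\setminus S^{(b)}|$. Summing over $i$ and $b$ proves the second bound. For light data, $\mathrm{tail}(\wmax)\ge W/2$.
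\end{proof}

\begin{corollary}\label{jitter}
Let $\ell=\lceil\sqrt k\rceil$. Suppose that both sketches use one size, drawn uniformly from $\{k-\ell+1,\dots,k\}$ independently of the seeds. For $8$-independent seeds, both bounds of Theorem~\ref{upper} then hold without the factor $1+\sqrt{k/t}$.
\end{corollary}
\begin{proof}
In the proof of Lemma~\ref{env}, average over the size. We still have $T<x^*$. For different sizes, the events $T=r(j)$ are disjoint. Their union requires the number of other ranks below $x$ to lie in $[k-\ell,k-1]$. By (F1) with $q=6$, we may therefore replace $Q$ by $(C/\ell)\min\{1,(k+z)^3/z^6\}$, where $z=|\lambda-k|$. Then $\int Q\,d\lambda=O(1)$ and $\int\lambda Q\,d\lambda=O(k)$. The proof of Theorem~\ref{upper} is unchanged.
\end{proof}

\subsection{Sample size}

The next theorem matches Theorem~\ref{zero} for every fixed $t$.

\begin{theorem}\label{size}
Fix $t\ge2$ and $0<\epsilon<1$, and let $t'=2\lfloor t/2\rfloor$. There is a constant $C_{t,\epsilon}$ with the following property. Suppose that the data are light, $0<\delta\le1/10$, the seeds are $t$-independent, and
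\[
k\ge C_{t,\epsilon}\,\delta^{-1-1/(t'+1)} .
\]
Then with probability at least $0.9$, both $a_s(I)$ and $a_l(I)$ are within $\epsilon D$ of $D$.
\end{theorem}
\begin{proof}
Scale the weights so that $W=k$, and put $\mu=D=\delta k$. By hypothesis, $\mu/k^{1/(t'+2)}$ is at least a constant of our choice. In particular, $\mu$ and $k$ are large. All weights are at most $1/2$, so $F_w(x)=wx$ for $x\le2$. Each assignment has total weight in $[(1-\delta)k,k]$.

Let $N_b(x)$ be the number of ranks below $x$ in assignment $b$, and put $\rho=2\delta+20/\sqrt k\le1/4$. Then
\[
\E N_b(1-\rho)\le k-20\sqrt k,\qquad \E N_b(1+\rho)\ge k+18\sqrt k ,
\]
and both variances are at most $2k$. By Chebyshev's inequality, the four numbers $r_k^{(b)},r_{k+1}^{(b)}$ lie in $[1-\rho,1+\rho)$ except with probability $0.03$.

Put $\gamma=\epsilon\delta/24$, $\kappa=1+3\gamma$ and $L=\lceil192/\epsilon\rceil$. Cover $[1-\rho,1+\rho)$ by a grid of consecutive cells of length $\gamma$, all contained in $[2/3,4/3]$. This takes $O_\epsilon(1+\sqrt k/\mu)$ cells.

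For grid points $x^{(1)},x^{(2)}$ that are at most $L$ cells apart, consider the box of threshold values $T_i^{(b)}\in[x^{(b)},\kappa x^{(b)}]$. Let $\varphi_i^+$ and $\varphi_i^-$ be the supremum and infimum of $a_e(i)$ over this box. They are functions of $u(i)$ alone, with values in $[0,3/2]$.

Each term of~\eqref{est} has the form $(w/p)\one\{u(i)<p\}$, and $p$ varies by a factor of at most $\kappa$ over the box. The expected difference between the supremum and infimum of such a term is at most $w(\kappa-1/\kappa)\le6\gamma w$. By Lemma~\ref{basic}, $\E\varphi_i^-\le\Delta(i)\le\E\varphi_i^+$. Hence
\begin{equation}\label{means}
\Big|\sum_i\E\varphi_i^\pm-\mu\Big|\le12\gamma k=\epsilon\mu/2 .
\end{equation}

We require three kinds of events.
\begin{enumerate}
\item[(i)] Each cell contains at least $\gamma k/2$ ranks of each assignment.
\item[(ii)] At each grid point $x$, at most $3\mu$ keys satisfy $\wmin(i)x\le u(i)<\wmax(i)x$.
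\item[(iii)] For each box and each $e$, both sums $\sum_i\varphi_i^\pm$ are within $\epsilon\mu/2$ of their means.
\end{enumerate}
Each single event concerns a sum of $t$-wise independent variables in $[0,3/2]$ with mean at most $2\mu$. It fails only if this sum deviates from its mean by at least $\epsilon\mu/60$. By (F1) with $q=t'$, this has probability $O_{t,\epsilon}(\mu^{-t'/2})$. The total failure probability is therefore
\[
O_{t,\epsilon}\big((1+\sqrt k/\mu)\,\mu^{-t'/2}\big),
\]
which is at most $0.07$ when $C_{t,\epsilon}$ is large.

Assume that all these events hold. Let $x$ be the right end of the cell that contains $\min_br_k^{(b)}$. One of $N_1(x),N_2(x)$ is at least $k$, so by (ii) both are at least $k-3\mu$. By (i), the next $L$ cells add at least $4\mu\ge3\mu+1$ ranks to each assignment, unless the grid ends first. In either case, the cells of $r_k^{(1)}$ and $r_k^{(2)}$ are at most $L$ apart.

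Let $x^{(b)}$ be the left end of the cell of $r_k^{(b)}$. No cell is empty, so
\[
x^{(b)}\le r_k^{(b)}\le r_{k+1}^{(b)}\le x^{(b)}+2\gamma\le\kappa x^{(b)} .
\]
Thus the thresholds of all keys lie in one box. For this box, $\sum_i\varphi_i^-\le a_e(I)\le\sum_i\varphi_i^+$. Now~\eqref{means} and (iii) give $|a_e(I)-\mu|\le\epsilon\mu$.
\end{proof}

\section{Conclusion}

We determined how far the randomness assumption behind the $L_1$ estimators of~\cite{CKS} can be relaxed, for two assignments and priority ranks. Bounding their expectation by a constant multiple of the true difference requires independence linear in the sample size. On light data, the same is true for keeping the expected number of unshared keys at $O(\delta k)$, and every fixed level of independence costs a polynomial factor in sample size.

These losses come from the threshold that enforces an exact sample size. With a common fixed threshold, pairwise independence suffices. With a slightly randomized size, $8$-independence removes the factor $\sqrt{k/t}$. We leave open the tight bias for $t<8$, and the behavior of specific families such as polynomial hashing and tabulation.

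\end{document}
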